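\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=false]{hyperref}

\DeclareMathOperator{\meas}{meas}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\Uad}{U_{\textup{ad}}}
\newcommand{\uopt}{\bar u}
\newcommand{\yopt}{\bar y}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assu}[theo]{Assumption}
\newtheorem{exam}[theo]{Example}

\title{A pointwise proof of Tikhonov error estimates for
       control-constrained problems under source and measure conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small\textbf{Abstract:}
We give a short, self-contained proof of von Daniels' error estimates for
the Tikhonov regularization of linear least-squares control problems with
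bounded box constraints. The hypotheses are his: a source condition, a
measure condition with exponent $\kappa$, or each of the two on a part of
the domain. The rates are obtained by integrating one pointwise inequality.
The $L^1$ growth estimate and the use of Young's inequality on which
earlier proofs rest are not needed. For the mixed situation with
$1<\kappa<\infty$, an example shows that the $L^1$ exponent
$2\kappa/(\kappa+1)$ cannot be raised without a further assumption.}

\section{Introduction}

This note concerns the approximation of the problem
\begin{equation}\label{P0}\tag{$\mathbb P_0$}
  \min_{u\in\Uad} J_0(u),\qquad J_0(u):=\frac12\norm{Tu-z}_H^2 .
\end{equation}
Here $\Omega_U\subset\mathbb R^n$ is bounded and measurable, $T$ is a
bounded linear map from $U:=L^2(\Omega_U)$ into a real Hilbert space $H$,
and $z\in H$. Two functions $a\le b$ in $L^\infty(\Omega_U)$ determine the
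admissible set
\[
  \Uad:=\{u\in U \mid a\le u\le b\ \text{a.e.\ in }\Omega_U\}.
\]

\begin{exam}\label{ex:poisson}
Take a smooth bounded domain $\Omega_U$ in dimension $n\le3$, put $H:=U$,
and define $Tu\in H^1_0(\Omega_U)$ by $-\Delta(Tu)=u$. Then \eqref{P0}
asks for the admissible heat source whose stationary temperature is closest
to $z$.
\end{exam}

Since solutions of \eqref{P0} need not be stable under changes of $z$, one
fixes $\alpha>0$ and passes to the \emph{regularized problem}
\begin{equation}\label{Pa}\tag{$\mathbb P_\alpha$}
  \min_{u\in\Uad} J_\alpha(u),\qquad
  J_\alpha(u):=J_0(u)+\frac\alpha2\norm{u}_U^2 .
\end{equation}
The question is how fast its solution $\uopt_\alpha$ approaches a solution
$\uopt_0$ of \eqref{P0}.

Rates under a source condition are classical, see
\cite[Chapter~5.4]{EHN}. For bang-bang solutions, \cite{WW11a} and
\cite{DH12} assume instead that the gradient $q$ of $J_0$ at $\uopt_0$ is
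small only on sets of small measure. In \cite{WW11b} this measure condition,
with an exponent $\kappa$, is imposed on a set $A\subset\Omega_U$ and the
source condition on the rest. Von Daniels \cite[Theorem~11]{Dan18} sharpened
the resulting rates, and his theorem is the one we prove again.

The shortest proofs known to us are his and that of
\cite[Theorem~4.4]{PW18}, where the basic rates are shown for semilinear
equations. Both go through the growth estimate
\begin{equation}\label{E:growth}
  (q,u-\uopt_0)_U\ge c\,\norm{u-\uopt_0}_{L^1(A)}^{1+1/\kappa}
  \qquad\forall\,u\in\Uad,
\end{equation}
for which see also \cite{Sey15} and \cite[Lemma~4.11]{PW16}. An estimate of
this type is likewise the starting point of the subregularity approach in
\cite{DJV22}. To obtain \eqref{E:growth}, one splits $A$ at a level of
$\abs q$ which depends on the unknown error. Later, Young's inequality with
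exponents $1+\kappa$ and $1+1/\kappa$ is needed to compare the resulting
power with a term linear in the error. Our observation is that both steps
can be omitted. We add the optimality conditions \emph{before} integrating
and prescribe the level in terms of $\alpha$. The right-hand side is then
positive only on a set whose measure is bounded by hypothesis.

The \textbf{second section} provides the only tool, the pointwise form of
the optimality condition. The \textbf{third section} contains the key
inequality (Lemma~\ref{L:key}) and the proof of all parts of von Daniels'
result (Theorem~\ref{T:main}). There we also record which ideas are
borrowed, and Table~\ref{tab:comp} compares the two proofs. The
\textbf{last section}, which is not needed for the proof, shows by an
example that the exponent $2\kappa/(\kappa+1)$, which occurs for
$1<\kappa<\infty$ when both conditions are present, is not a loss caused by
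the method.

\section{Basic results}

A continuous convex functional attains its minimum on every non-empty,
bounded, closed and convex subset of a Hilbert space, and does so at only
one point if it is strictly convex \cite[Chapter~II]{ET76}. Hence \eqref{Pa}
has exactly one solution $\uopt_\alpha$ for $\alpha>0$, problem \eqref{P0}
has a solution $\uopt_0$, and exactly one solution $\hat u_0$ of \eqref{P0}
has least norm in $U$. We write
\[
  \yopt_\alpha:=T\uopt_\alpha\quad(\alpha\ge0),\qquad
  q:=\nabla J_0(\uopt_0)=T^*(\yopt_0-z).
\]
In \cite{Dan18} the function $q$ is called $B^*\bar p_0$.

The following fact is well known.

\begin{lemm}\label{L:pw}
If $\uopt$ minimizes a differentiable functional $F:U\to\mathbb R$ over
$\Uad$, then every $v\in\Uad$ satisfies
\[
  \nabla F(\uopt)\,(v-\uopt)\ge0\qquad\text{a.e.\ in }\Omega_U .
\]
\end{lemm}
\begin{proof}
Let $N$ be the set where this product is negative. The control
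$\uopt+s\chi_N(v-\uopt)$ is admissible for $0\le s\le1$. Differentiating
$F$ at $s=0$ gives $\int_N\nabla F(\uopt)(v-\uopt)\ge0$, so $\meas(N)=0$.
\end{proof}

For $F=J_0$ the lemma says that
\begin{equation}\label{E:sign}
  q\,(v-\uopt_0)=\abs q\,\abs{v-\uopt_0}\quad\text{a.e.}
  \qquad\forall\,v\in\Uad .
\end{equation}
Expanding the square in $J_0$, we therefore find for admissible $v$
\begin{equation}\label{E:gap}
  d(v):=2J_0(v)-2J_0(\uopt_0)
       =\norm{Tv-\yopt_0}_H^2+2\int_{\Omega_U}\abs q\,\abs{v-\uopt_0}.
\end{equation}
In particular, $\yopt_0$ and $q$ are the same for all solutions of
\eqref{P0}, and there is only one solution if $q\ne0$ a.e.

\section{Convergence rates under source and measure conditions}

We work with the hypothesis of \cite{WW11b}. In it, $P_{\Uad}$ is the
orthogonal projection onto $\Uad$, and $A^c:=\Omega_U\setminus A$.

\begin{assu}[{\cite[Assumption~3.1]{WW11b}, \cite[Assumption~7]{Dan18}}]
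\label{A:sm}
For a solution $\uopt_0$ of \eqref{P0}, the following holds with a
measurable set $A\subset\Omega_U$.
\begin{enumerate}
\item (source condition) Some $w\in H$ with $T^*w\in L^\infty(\Omega_U)$
  satisfies
  \begin{equation}\label{E:source}
    \uopt_0=P_{\Uad}(T^*w)\qquad\text{a.e.\ in }A^c .
  \end{equation}
\item (measure condition) There are $\kappa>0$ and $C_A\ge0$ with
  \begin{equation}\label{E:measure}
    m(\epsilon):=\meas\{x\in A\mid \abs{q(x)}\le\epsilon\}
    \le C_A\,\epsilon^\kappa\qquad\forall\,\epsilon>0 .
  \end{equation}
\end{enumerate}
\end{assu}

The cited papers also ask that $q$ have no zeros in $A$. Up to a null set,
this follows from \eqref{E:measure}. If $\meas(A)=0$, the measure condition
is void. If $\meas(A^c)=0$, the source condition is void and holds with
$w=0$.

As in \cite{Dan18}, we admit $\kappa=\infty$, meaning that
$m(\epsilon_0)=0$ for some $\epsilon_0>0$. Then $1/\kappa$ is read as $0$,
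and a bound $C\alpha^\infty$ says that the error vanishes for all
sufficiently small $\alpha$.

Two of the estimates below require in addition that $T^*$ map the range of
$T$ continuously into $L^\infty(\Omega_U)$, that is,
\begin{equation}\label{E:infty}
  \exists\,K\ge0\ \ \forall\,v\in U:\qquad
  \norm{T^*Tv}_{L^\infty(\Omega_U)}\le K\norm{Tv}_H .
\end{equation}
In Example~\ref{ex:poisson} this is a consequence of $H^2$ regularity.

The next lemma bounds all three errors at once. Its parameter $t$ is at our
disposal.

\begin{lemm}\label{L:key}
Suppose that the source condition holds, define $m$ as in
\eqref{E:measure}, and put $D:=\norm{b-a}_{L^\infty(\Omega_U)}$ and
$L:=1+\norm{T^*w-\uopt_0}_{L^\infty(A)}$. For $0<\alpha\le t$, the error
$e:=\uopt_\alpha-\uopt_0$ satisfies
\begin{equation}\label{E:key}
  \norm{Te}_H^2+\alpha\norm{e}_U^2+t\norm{e}_{L^1(A)}
  \le\alpha^2\norm{w}_H^2+2DLt\,m(Lt).
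\end{equation}
\end{lemm}
\begin{proof}
We have $\nabla J_\alpha(\uopt_\alpha)=q+T^*Te+\alpha\uopt_\alpha$. Thus
Lemma~\ref{L:pw} with $v=\uopt_0$ and \eqref{E:sign} give
\begin{equation}\label{E:pw}
  (T^*Te+\alpha\uopt_\alpha)\,e\le-\abs q\abs e\qquad\text{a.e.}
\end{equation}
The projection $P_{\Uad}(T^*w)$ minimizes $\frac12\norm{\cdot-T^*w}_U^2$
over $\Uad$. So Lemma~\ref{L:pw} with $v=\uopt_\alpha$ and \eqref{E:source}
give $(T^*w-\uopt_0)e\le0$ a.e.\ in $A^c$. As $\alpha\le t$, it follows that
\[
  \alpha(T^*w-\uopt_0)\,e+t\chi_A\abs e\le Lt\chi_A\abs e\qquad\text{a.e.}
\]
The sum of this inequality and \eqref{E:pw} is
\[
  e\,T^*(Te+\alpha w)+\alpha e^2+t\chi_A\abs e
  \le\bigl(Lt\chi_A-\abs q\bigr)\abs e\qquad\text{a.e.}
\]
The right-hand side is at most $DLt$ on $\{x\in A\mid\abs{q(x)}\le Lt\}$
and is non-positive elsewhere. Integration yields
\[
  (Te+\alpha w,Te)_H+\alpha\norm e_U^2+t\norm e_{L^1(A)}\le DLt\,m(Lt).
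\]
Now multiply by $2$ and use
$2(Te+\alpha w,Te)_H\ge\norm{Te}_H^2-\alpha^2\norm w_H^2$.
\end{proof}

We come to the main theorem.

\begin{theo}[{von Daniels \cite[Theorem~11]{Dan18}}]\label{T:main}
The following statements hold with constants $C$ that do not depend on
$\alpha>0$.
\begin{enumerate}
\item Without further assumptions,
  $\norm{\yopt_\alpha-\yopt_0}_H=o(\sqrt\alpha)$ as $\alpha\to0$.
\item If the source condition holds with $\meas(A)=0$, then
  \[
    \norm{\uopt_\alpha-\uopt_0}_U\le C\sqrt\alpha,\qquad
    \norm{\yopt_\alpha-\yopt_0}_H\le C\alpha .
  \]
\item If the measure condition holds with $\meas(A^c)=0$, then \eqref{P0}
  has no solution other than $\uopt_0$, and
  \begin{align*}
    \norm{\uopt_\alpha-\uopt_0}_{L^1(\Omega_U)}&\le C\alpha^\kappa,\\
    \norm{\uopt_\alpha-\uopt_0}_U&\le C\alpha^{\kappa/2},\\
    \norm{\yopt_\alpha-\yopt_0}_H&\le C\alpha^{(\kappa+1)/2}.
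  \end{align*}
  If also $\kappa>1$ and \eqref{E:infty} holds, then
  \begin{equation}\label{E:impy}
    \norm{\yopt_\alpha-\yopt_0}_H\le C\alpha^\kappa .
  \end{equation}
\item If both conditions of Assumption~\ref{A:sm} hold and $\alpha<1$, then
  \begin{align}
    \norm{\uopt_\alpha-\uopt_0}_{L^1(A)}
      &\le C\alpha^{\min(\kappa,\,\frac{2}{1+1/\kappa})},\label{E:mix1}\\
    \norm{\uopt_\alpha-\uopt_0}_U
      &\le C\alpha^{\min(\kappa,1)/2},\label{E:mix2}\\
    \norm{\yopt_\alpha-\yopt_0}_H
      &\le C\alpha^{\min((\kappa+1)/2,\,1)}.\label{E:mixy}
  \end{align}
  If also $\kappa>1$ and \eqref{E:infty} holds, then
  \begin{equation}\label{E:impu}
    \norm{\uopt_\alpha-\uopt_0}_{L^1(A)}\le C\alpha^\kappa .
  \end{equation}
\end{enumerate}
In cases 2, 3 and 4 one has $\uopt_0=\hat u_0$.
\end{theo}

\begin{proof}
1. For $v\in\Uad$, formula \eqref{E:gap} and
$J_\alpha(\uopt_\alpha)\le J_\alpha(v)$ give
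\[
  \norm{\yopt_\alpha-\yopt_0}_H^2\le d(\uopt_\alpha)
  \le d(v)+\alpha\bigl(\norm v_U^2-\norm{\uopt_\alpha}_U^2\bigr).
\]
The choice $v=\hat u_0$ shows $\norm{\uopt_\alpha}_U\le\norm{\hat u_0}_U$
and $d(\uopt_\alpha)\to0$ as $\alpha\to0$. The choice $v=\uopt_\beta$ with
$\beta\to0$ then shows
\[
  \alpha^{-1}\norm{\yopt_\alpha-\yopt_0}_H^2
  \le\Bigl(\liminf_{\beta\to0}\norm{\uopt_\beta}_U^2\Bigr)
     -\norm{\uopt_\alpha}_U^2 ,
\]
and the upper limit of the right-hand side as $\alpha\to0$ is zero.

For the other cases, let $e:=\uopt_\alpha-\uopt_0$, so that
$Te=\yopt_\alpha-\yopt_0$. Suppose first that $\kappa<\infty$.

2. Here $m=0$. Take $t=\alpha$ in \eqref{E:key}. The right-hand side is
$\alpha^2\norm w_H^2$, which gives both rates.

3. Uniqueness follows from \eqref{E:gap}, as $q\ne0$ a.e. Take $w=0$ and
$t=\alpha$ in \eqref{E:key}. The right-hand side is at most
$C\alpha^{\kappa+1}$, which gives the three rates. Under \eqref{E:infty} we
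have
$\norm{Te}_H^2=(T^*Te,e)_U\le K\norm{Te}_H\norm e_{L^1(\Omega_U)}$,
and \eqref{E:impy} follows.

4. Take $t=\alpha^{\min(1,\,2/(\kappa+1))}\ge\alpha$. Then
$t^{\kappa+1}=\alpha^{\min(\kappa+1,\,2)}\ge\alpha^2$, and \eqref{E:key}
becomes
\[
  \norm{Te}_H^2+\alpha\norm{e}_U^2+t\norm{e}_{L^1(A)}\le Ct^{\kappa+1}.
\]
This proves \eqref{E:mix1}--\eqref{E:mixy}. If $\kappa>1$ and
\eqref{E:infty} holds, then \eqref{E:mixy} and the control bounds give
$\abs{T^*Te+\alpha\uopt_\alpha}\le C_1\alpha$ a.e., with $C_1>0$
independent of $\alpha$. By \eqref{E:pw}, $e$ vanishes a.e.\ where
$\abs q>C_1\alpha$. Hence $\norm e_{L^1(A)}\le D\,m(C_1\alpha)$, which
implies \eqref{E:impu}.

If $\kappa=\infty$, only small $\alpha$ need be considered, the errors being
bounded. Take $t=\epsilon_0/L$ in cases 3 and 4. The right-hand side of
\eqref{E:key} is then $\alpha^2\norm w_H^2$. This gives $e=0$ in case 3 and
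the rates $\alpha^2$, $\sqrt\alpha$, $\alpha$ in
\eqref{E:mix1}--\eqref{E:mixy}. The argument for \eqref{E:impu} is
unchanged, with $m(C_1\alpha)=0$ for small $\alpha$.

Finally, $\uopt_\alpha\to\uopt_0$ in $U$ in cases 2--4. Since
$\norm{\uopt_\alpha}_U\le\norm{\hat u_0}_U$, the limit is $\hat u_0$.
\end{proof}

We add some remarks on the origin of the ingredients.

The way in which the source condition is tested goes back to
\cite[Lemma~3.2]{WW11b}, see \cite[Lemma~10]{Dan18}. We merely leave it
unintegrated. That $w=0$ produces the rates of case 3 is noted in
\cite[Theorem~4.4]{PW18}, and the one-line derivation of \eqref{E:impy} is
von Daniels' own. Part 1 is classical, as is the comparison of functional
values used for it, cf.\ \cite[Chapter~5.4]{EHN}. The principle behind our
proof of \eqref{E:impu} is that a small uniform perturbation of the gradient
cannot move the control where $\abs q$ is large. It is familiar from
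\cite{WW11a}, \cite{DH12} and the proof of \cite[Theorem~4.4]{PW18}.

Splitting $A$ at a level of $\abs q$ is also the first step towards
\eqref{E:growth}. A splitting at a level proportional to $\alpha$ occurs in
\cite[Theorem~15]{Dan18}, which is closest in spirit to Lemma~\ref{L:key}.
That result concerns the regularized adjoint states. It assumes a measure
bound for the inactive sets of the problems \eqref{Pa} and a sign condition
on $a$ and $b$, and it involves no source condition. Inequalities with a
free weight and an additive defect, such as \eqref{E:key}, also appear in
the method of approximate variational inequalities \cite{GH09}.

Lemma~\ref{L:key} does not use the power law in \eqref{E:measure}. For
instance, with $A=\Omega_U$, $w=0$ and $t=\alpha$ it gives, for every
problem \eqref{P0} and every solution $\uopt_0$,
\[
  \norm{\uopt_\alpha-\uopt_0}_{L^1(\Omega_U)}
  \le 2DL\,\meas\{x\in\Omega_U\mid\abs{q(x)}\le L\alpha\},
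\]
where $L=1+\norm{\uopt_0}_{L^\infty(\Omega_U)}$. General bounds for $m$ were
treated before in \cite[Section~3.3]{BPV18}, for time-optimal problems, by
means of a concave majorant and a generalization of \eqref{E:growth}.

Table~\ref{tab:comp} lists what each part of the theorem requires in the
two proofs.

\begin{table}[hbt]
\centering\small
\begin{tabular}{p{0.22\textwidth}|p{0.29\textwidth}|p{0.37\textwidth}}
\hline
statement & here & in \cite{Dan18}\\
\hline
part 1 and $\uopt_0=\hat u_0$
 & two test functions in $J_\alpha(\uopt_\alpha)\le J_\alpha(v)$
 & convergence theory quoted from \cite{EHN}\\
\hline
basic rates in cases 2--4
 & Lemma~\ref{L:key} with one value of $t$ per case
 & growth estimate (Lemma~8), Lemmas~9 and~10, Young's inequality with
   exponents depending on $\kappa$\\
\hline
estimate \eqref{E:impy}
 & H\"older's inequality
 & the same\\
\hline
estimate \eqref{E:impu}
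 & support of $e$, read off from \eqref{E:pw}
 & a second variational argument on $A$, again using the growth estimate\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{T:main}. Both start
from the pointwise optimality condition.}
\label{tab:comp}
\end{table}

\section{Sharpness of the mixed \texorpdfstring{$L^1$}{L1} rate for
\texorpdfstring{$1<\kappa<\infty$}{finite kappa > 1}}

For finite $\kappa$, a level $t$ other than $\alpha$ was used only in case 4
with $\kappa>1$, where it led to the exponent $2\kappa/(\kappa+1)<\kappa$ in
\eqref{E:mix1}. We show that no larger exponent is valid for all problems
\eqref{P0} which satisfy Assumption~\ref{A:sm}. In particular,
\eqref{E:impu} becomes false if \eqref{E:infty} is dropped.

\begin{theo}\label{T:sharp}
Let $1<\kappa<\infty$ and $2\kappa/(\kappa+1)<r<\kappa$. There are a problem
\eqref{P0} which satisfies Assumption~\ref{A:sm} with this $\kappa$ and a
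constant $c>0$ such that
$\norm{\uopt_\alpha-\uopt_0}_{L^1(A)}\ge c\,\alpha^r$ for all sufficiently
small $\alpha>0$.
\end{theo}
\begin{proof}
Let $\Omega_U:=(0,2)$, $A:=(0,1)$, $a:=0$ and $b:=1$. The number
$\gamma:=\frac1r-\frac1{2\kappa}$ lies strictly between $\frac1{2\kappa}$
and $\frac12$. With $c_0:=\sqrt{1-2\gamma}$, define on $A$
\[
  \sigma(x):=x^{1/(2\kappa)},\qquad h(x):=c_0\,x^{-\gamma}.
\]
Then $\norm h_{L^2(A)}=1$, $\sigma/h=x^{1/r}/c_0$, and $\sigma h\to\infty$
as $x\to0$. We put $H:=L^2(A)\times L^2(A)\times\mathbb R$,
$z:=(h,0,-1)$ and
\[
  Tu:=\Bigl(\sigma u|_A+h\int_{A^c}u,\ \ \sigma u|_A,\ \
            \int_A\sigma^2u\Bigr).
\]
The function $T^*(f,g,s)$ equals $\sigma(f+g)+s\sigma^2$ on $A$ and the
constant $\int_Afh$ on $A^c$.

For admissible $u$, the last component of $Tu-z$ is at least $1$. The
control $\uopt_0:=\chi_{A^c}$ has $T\uopt_0-z=(0,0,1)$ and is therefore
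optimal. On $A$ we get $q=x^{1/\kappa}$, so $m(\epsilon)\le\epsilon^\kappa$.
For $w:=(h,-h,0)$ we get $T^*w=\uopt_0$. Thus Assumption~\ref{A:sm} holds.

Let $0<\alpha<1$ and $\delta:=1-\int_{A^c}\uopt_\alpha\ge0$. Then
$T\uopt_\alpha-z=(\sigma\uopt_\alpha-\delta h,\,\sigma\uopt_\alpha,\,s)$
with $s\le2$. Hence $G:=\nabla J_\alpha(\uopt_\alpha)$ satisfies
\[
  G\ge\alpha\uopt_\alpha-\delta\quad\text{on }A^c,\qquad
  G\le\alpha+4\sigma^2-\delta\sigma h\quad\text{on }A .
\]
Lemma~\ref{L:pw} with $v=0$ gives $G\uopt_\alpha\le0$, so
$\alpha\uopt_\alpha\le\delta$ a.e.\ in $A^c$. Integrating, we obtain
$\alpha(1-\delta)\le\delta$ and thus $\delta\ge\alpha/2$.

On the interval $I_\alpha:=(0,(c_0\alpha/16)^r)\subset A$ we have
$4\sigma^2<\frac\alpha4\sigma h$. If $\alpha$ is small, then also
$\sigma h>4$ on $I_\alpha$, that is, $\alpha<\frac\alpha4\sigma h$.
Consequently $G<0$ on $I_\alpha$, and Lemma~\ref{L:pw} with $v=1$ forces
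$\uopt_\alpha=1$ a.e.\ there. Since $\uopt_0=0$ on $A$, the claim holds with
$c=(c_0/16)^r$.
\end{proof}

\end{document}
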